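# Fast transforms for smooth oscillatory kernels with unknown geometry, by coherent organization of the phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast algorithms for oscillatory operators use the positions of the sources and receivers. We show that, for smooth kernels, a fast transform can be computed from the matrix entries alone. The phase of the matrix is a function with values in the circle, and we organize it by the Mixed-Hölder condition of Gavish and Coifman, read modulo one. When the phase has locally bounded rank, a deterministic polynomial-time algorithm converts the mere existence of such an organization into a sparse factorization of comparable size.

As a consequence, consider a kernel $a\,e^{i\omega\Phi}$ with unknown smooth phase and unknown smooth nonvanishing amplitude, sampled at arbitrary unknown points in fixed dimension. We obtain a transform of inverse-polynomial accuracy whose size is within $N^\varepsilon$ of the butterfly algorithm that knows the points. Here $N$ bounds the matrix dimensions and the frequency, and $\varepsilon>0$ is any constant. We prove analogous results for singular potentials of Helmholtz type with polynomially separated points. Sums of several phases are also covered, provided the sources are slightly oversampled or include a small power of $N$ random points. The exponent of the running time depends on $\varepsilon$ and the other fixed parameters, and is large.

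## 1. Introduction

The problem studied here can be put informally as follows. A matrix was obtained by sampling an oscillatory kernel. The kernel and the sample points have been lost, and the rows and columns are in arbitrary order. Find a fast way to apply the matrix.

Gavish and Coifman [10, §1.2] proposed this problem as a motivation for coherent matrix organization. They reported that coupled partition trees on the rows and columns can recover the geometry of a potential operator, including some oscillatory ones. Their theorems assume that good trees are available. Their procedures for finding the trees are heuristic, and they left performance guarantees open.

### 1.1. Oscillatory matrices with known geometry

A kernel $a(x,y)e^{i\omega\Phi(x,y)}$ has low numerical rank on a product of two boxes whose diameters multiply to about $1/\omega$. The butterfly algorithm [14, 7] passes through all such pairs of boxes, refining the receivers while it coarsens the sources. For $n$ points in a $d$-dimensional cube this costs $n+\omega^d$ operations, up to logarithms. Directional methods treat the singular Helmholtz kernel [9].

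Much of the analytic information can be dispensed with. Butterfly factorizations can be built from entries or matrix-vector products [13], also with optimality guarantees [18], and the phase can be recovered by unwrapping it along a known grid [21]. All these methods take the points, or the two trees, as input.

### 1.2. Oscillatory matrices with unknown geometry

Without the points, one usually compares rows by a distance or a correlation, as in [10, 15] and in the geometry-oblivious multipole method [22]. Such comparisons can be uninformative for oscillatory matrices: all rows of the discrete Fourier matrix are orthogonal, and all its entries have the same modulus.

The closest earlier works are those of Su and Coifman [20], who combine alternating tree construction with butterfly compression, Zheng et al. [23], who search for the unknown trees of a butterfly matrix, and Dao et al. [8], who learn factors and permutations by gradient descent. These methods are supported by experiments. To our knowledge, no published polynomial-time algorithm is guaranteed to find a transform of near-butterfly size for a general smooth oscillatory kernel on unknown points.

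### 1.3. Overview and main results

Write $e(u)=e^{2\pi iu}$ and $\mathbb T=\mathbb R/\mathbb Z$, and let $|u|_{\mathbb T}$ be the distance from $u$ to the nearest integer. The rows, or receivers, form a set $X$. The columns, or sources, form a set $Y$.

**Definition 1.** A block $I\times J$ is *$\eta$-coherent* for $\theta:X\times Y\to\mathbb T$ if
$$|\theta(x,y)-\theta(x,y')-\theta(x',y)+\theta(x',y')|_{\mathbb T}\le\eta\qquad(x,x'\in I,\ y,y'\in J).$$

This is the mixed difference of [10], taken modulo one. In §2 we show that, for a phase of bounded rank, a rough coherence bound already gives bounded numerical rank at high accuracy.

The obstacle to finding coherent blocks is that the phase is observed only modulo one. A linear relation among its columns survives this reduction when the coefficients are integers, and is in general lost otherwise. In §3 we prove that, in any bounded family of vectors in fixed dimension, a constant number of members approximately generate a sizable part of the family with small integer coefficients.

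In §4 this yields our main theorem, an organization algorithm for phases of locally bounded rank. The algorithm tries all seeds of constant size. From each seed it builds a column tree and then a row tree, as in one round of the alternating procedure of [10]. Exhaustive sampling is a standard device for dense constraint problems [3]. It ordinarily uses logarithmically many samples, which costs quasi-polynomial time over large alphabets [1]. Integer generation reduces the number of samples to a constant.

We then treat three kinds of kernels in fixed dimension $d$. Let $n=\max(\#X,\#Y)$ and $N\ge\max(n,\omega)$.

- In §5, smooth kernels with one phase and nonvanishing amplitude receive transforms of size at most $(n+\omega^d)N^\varepsilon$. The points are arbitrary, and the phase may be degenerate. The bound adapts to the covering numbers of the unknown points.
- In §6, singular potentials of Helmholtz type on a $\nu$-dimensional, polynomially separated point set receive transforms of size $(n+\omega^\nu)N^\varepsilon$.
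- In §7, smooth kernels with several phases, such as $a\cos\omega\Phi$, receive transforms of size $(n+\omega^d)N^\varepsilon$. Here the sources must be oversampled by a small power of $N$, or include a small power of $N$ random points.

A *transform of size $s$* is a product of a bounded number of matrices with at most $s$ nonzero entries in total. Its *error* is its Frobenius distance from the given matrix. Transforms of submatrices, and sums of transforms, are combined by placing their factors side by side, and the sizes add up to a constant factor.

We count exact operations on real numbers, including elementary functions, and treat the singular value decomposition as a polynomial-time operation. Constants, algorithms and exponents may depend on all parameters declared fixed. Every statement involving the integer $N$ or the integer $K$ is asserted for sufficiently large values of it.

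## 2. Basics I: Coherent chains and butterfly transforms

### 2.1. Chains

**Definition 2.** A *chain of depth $L$* consists of partitions $P_0,\dots,P_L$ of $X$ and $Q_0,\dots,Q_L$ of $Y$ such that $P_{j+1}$ refines $P_j$ and $Q_j$ refines $Q_{j+1}$. The partitions $P_0,Q_L$ have one class each, and $P_L,Q_0$ consist of singletons. The *blocks* of the chain are the products $I\times J$ with $I\in P_j$, $J\in Q_j$. Its *size* is
$$\max_{0\le j<L}\ \#P_{j+1}\cdot\#Q_j .$$
The chain is $\eta$-coherent if all its blocks are.

The size is at least $n$. Restricting a chain to a submatrix, or repeating a level, does not increase the size.

Chains include the organizations of [10]. Suppose the mixed differences in Definition 1 are at most $(\Lambda\,\rho_X(x,x')\rho_Y(y,y'))^\alpha$, where $\rho_X,\rho_Y$ are the metrics of two balanced partition trees and $1\le\Lambda\le N^{O(1)}$. Cut the trees at folder measures that are powers of $1/t$, where $t=N^\sigma$. Pairing complementary levels gives a $t^{-\alpha}$-coherent chain of bounded depth and size $O(n+\Lambda t^3)$.

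### 2.2. From low-rank blocks to a transform

The next lemma is the usual butterfly construction.

**Lemma 1.** *Suppose that on every block of a chain of depth $L$ and size $\Lambda$, the matrix $M$ is entrywise within $\delta$ of a matrix of rank at most $r$. Given the chain, one can compute in polynomial time a product of $L+2$ factors, with $O(Lr^2\Lambda)$ nonzero entries, whose error is at most $(L+1)\delta\sqrt{\#X\,\#Y}$.*

*Proof.* Let $U_{IJ}$ have at most $r$ orthonormal columns, which span the range of a best rank-$r$ approximation to $M[I,J]$. Let $\Pi_j$ multiply each block of level $j$ on the left by $U_{IJ}U_{IJ}^*$. These maps are orthogonal projections on matrix space, so
$$\|M-\Pi_L\cdots\Pi_0M\|_F\le\sum_j\|M-\Pi_jM\|_F\le(L+1)\delta\sqrt{\#X\,\#Y}.$$
To apply $\Pi_L\cdots\Pi_0M$ to a vector $f$, start from $c_{X,\{y\}}=U_{X,\{y\}}^*M[X,y]f(y)$. For a block $I'\times J'$ of level $j+1$, with $I'\subset I\in P_j$, put
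$$c_{I'J'}=\sum_{J\in Q_j,\ J\subset J'}U_{I'J'}^*\,U_{IJ}[I',:]\,c_{IJ}.$$
This step has at most $r^2\,\#P_{j+1}\#Q_j$ coefficients. The output at $x$ is $U_{\{x\},Y}\,c_{\{x\},Y}$. ∎

### 2.3. From coherence to low rank

**Lemma 2.** *Fix $q,p$. Let $\Theta$ be a real matrix of rank at most $q$ with entries bounded by $K^2$. On any block that is $K^{-1}$-coherent for $\Theta \bmod 1$, the entrywise exponential $e(\Theta)$ is entrywise within $K^{-p}$ of a matrix whose rank is bounded in terms of $q$ and $p$.*

*Proof.* Fix $(x_0,y_0)$ in the block and set
$$\Gamma(x,y)=\Theta(x,y)-\Theta(x,y_0)-\Theta(x_0,y)+\Theta(x_0,y_0).$$
This matrix is obtained from $\Theta$ by left and right multiplication, so its rank is at most $q$. Its entries are at most $4K^2$ in absolute value. By coherence, $\Gamma=Z+\Xi$ with $Z$ integral and $|\Xi|\le K^{-1}$ entrywise.

Expand a minor of $Z=\Gamma-\Xi$ of order $3q+1$ multilinearly in its columns. Terms with more than $q$ columns from $\Gamma$ vanish. Each other term is $O(K^{2q}K^{-(2q+1)})=O(1/K)$. The minor is an integer, so it is zero. Hence $Z$ has rank at most $3q$, and $\Xi$ has rank at most $4q$.

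On the block, $e(\Theta)$ equals $e(\Xi)$ up to unimodular row and column factors. The entrywise Taylor polynomial of $e(\Xi)$ of degree $p$ has rank at most $\sum_{j\le p}(4q)^j$ and error $O(K^{-p-1})$. ∎

The use of a small integer determinant is familiar from Bombieri and Pila [4].

## 3. Basics II: Integer generation

**Lemma 3.** *For positive integers $R,B$ there is $q=q(R,B)$ with the following property. Let $v_1,\dots,v_m$ have norm at most $K^B$ in a real normed space of dimension at most $R$. Then there are $q$ of these vectors, repetitions allowed, such that for at least $m/K^3$ indices $i$ the vector $v_i$ is within $K^{-B}$ of an integer combination of them whose coefficients have $\ell_1$ norm at most $K^2$.*

Neither $q$ nor the lower bound on $K$ depends on $m$. The proof first finds integer relations by the pigeonhole argument of Siegel's lemma. These relations express only a multiple of $v_i$. We remove the multiplier by passing to a suitable subgroup and counting its maximal subgroups, as in the theory of random generation of abelian groups [19]. Short modular relations have also been used to expose hidden linear structure in cryptanalysis [17].

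*Proof.* Put $\tau=K^{-B-1}$ and $s=R(2B+2)+1$.

*Relations.* For any $s$ of the vectors, the $K^s$ combinations with coefficients in $\{0,\dots,K-1\}$ lie in a ball of radius $sK^{B+1}$. This ball is covered by $(1+4sK^{2B+2})^R<K^s$ sets of diameter $\tau$. Thus some nontrivial integer combination, with coefficients smaller than $K$ in absolute value, has norm at most $\tau$.

Draw the $s$ indices independently and uniformly. By symmetry, with probability at least $1/s$ there is such a relation whose last coefficient is nonzero. By averaging we may fix the first $s-1$ vectors $a_1,\dots,a_{s-1}$, and then the absolute value $h<K$ of the last coefficient. We obtain a set $S$ of at least $m/(sK)$ indices such that
$$\Big\|hv_i-\sum_{l<s}\beta_{il}a_l\Big\|\le\tau,\qquad \beta_i\in\mathbb Z^{s-1},\quad\|\beta_i\|_\infty<K\qquad(i\in S).\tag{1}$$

*A subgroup.* Let $G=(\mathbb Z/h\mathbb Z)^{s-1}$, and let $\mu$ be the law of $\beta_i \bmod h$ for uniform $i\in S$. Choose a subgroup $H$ that maximizes $\mu(H)(\#H)^{-1/s}$. Comparison with $G$ gives $\mu(H)\ge1/K$. Comparison with a subgroup $H'\subset H$ of prime index $p$ gives $\mu(H')/\mu(H)\le p^{-1/s}$.

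The group $H$ can be generated by $s-1$ elements, so it has at most $p^{s-1}$ subgroups of index $p$. Draw $s'=s(s+1)$ elements independently from $\mu$ conditioned on $H$. They fail to generate $H$ with probability at most
$$\sum_{p\text{ prime}}p^{s-1}p^{-(s+1)}=\sum_{p\text{ prime}}p^{-2}<1.$$
Hence there are $i_1,\dots,i_{s'}\in S$ whose residues generate $H$.

*Division.* Let $i\in S$ have its residue in $H$. There are at least $m/(sK^2)\ge m/K^3$ such indices. Write
$$\beta_i=\sum_kc_k\beta_{i_k}+h\gamma,\qquad 0\le c_k<h,\quad\gamma\in\mathbb Z^{s-1},$$
with integers $c_k$. Then $\|\gamma\|_\infty\le(s'+1)K$. Apply (1) to $i$ and to each $i_k$, and divide by $h$:
$$\Big\|v_i-\sum_kc_kv_{i_k}-\sum_l\gamma_la_l\Big\|\le(s'+1)\tau\le K^{-B}.$$
The coefficients have $\ell_1$ norm $O(K)\le K^2$. We may take $q=s-1+s'$. ∎

## 4. Coherent organization of the phase

**Definition 3.** A phase $\theta:X\times Y\to\mathbb T$ has *local rank $R$ on $T$ cells, with height $H$ and accuracy $\delta$*, if $Y$ is a union of $T$ sets $Y_k$ with the following property. On each $X\times Y_k$ there is a real matrix $\Theta_k$ of rank at most $R$ such that $|\Theta_k|\le H$ and $|\theta-\Theta_k|_{\mathbb T}\le\delta$ entrywise.

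This condition makes no reference to coordinates. It is compatible with $e(\theta)$ having full rank: the discrete Fourier matrix has $R=T=1$.

**Theorem 1.** *Fix $R,L$, constants $A,B\ge1$, and $\kappa,\varepsilon>0$. Let $n\le N$. Suppose that*

1. *$\theta$ has local rank $R$ on $T$ cells, with height $N^B$ and accuracy $N^{-A}$;*
2. *$\theta$ admits an $N^{-\kappa}$-coherent chain of depth $L$ and size $\Lambda$.*

*Then a deterministic algorithm, given $\theta$ and $N$, computes in time $N^{O(1)}$ a transform for $e(\theta)$ of size at most $T\Lambda N^\varepsilon$ and error at most $N^{2-A}$. It is not given the cells, the matrices $\Theta_k$, the chain, $T$ or $\Lambda$.*

The output therefore competes with the smallest such chain, whether or not that chain comes from a Euclidean geometry.

The proof occupies the rest of this section. We may assume $L\ge2$. Put
$$\delta=N^{-A},\qquad K=\big\lceil N^{\min(\varepsilon,\kappa,1)/10}\big\rceil .$$

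### 4.1. Task I: Lifting the phase

Let $Y'$ be the set of columns not yet treated. Some cell contains at least $\#Y'/T$ of them. Apply Lemma 3 to the corresponding columns of $\Theta_k$, in the supremum norm, with a constant exponent $B'$ such that $K^{B'}\ge N^{A+B}$. Reducing modulo one, we get columns $y_1,\dots,y_q$ such that at least $\#Y'/(TK^3)$ columns $y\in Y'$ satisfy
$$\max_{x\in X}\Big|\theta(x,y)-\sum_ic_{yi}\,\theta(x,y_i)\Big|_{\mathbb T}\le2K^2\delta\quad\text{for some }c_y\in\mathbb Z^q,\ \|c_y\|_1\le K^2.\tag{2}$$

Condition (2) can be tested by enumeration. We try all $q$-tuples of columns, remove from $Y'$ the largest set $C$ satisfying (2), and repeat. This partitions $Y$ into $O(TK^3\log N)$ sets.

For each such set $C$, represent $\theta(x,y_i)$ in $[0,1)$ and define the real matrix
$$\Theta(x,y)=\sum_ic_{yi}\,\theta(x,y_i)\qquad(x\in X,\ y\in C).$$
It is known explicitly, has rank at most $q$, and has entries bounded by $K^2$. By (2), the unknown chain restricted to $X\times C$ is coherent for $\Theta$ with constant $N^{-\kappa}+8K^2\delta\le K^{-5}$.

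### 4.2. Task II: A seed to a column tree

Fix $C$, and let $X'$ be the set of rows not yet treated for $C$. Write $(P_j,Q_j)$ for the unknown chain restricted to $X'\times C$. Choose a representative of each class of $P_j$, and let $\pi_jx$ be the representative of the class of $x$. Consider the vectors
$$v_x=(v_{x,j})_{0<j<L},\qquad v_{x,j}=\Theta(x,\cdot)-\Theta(\pi_jx,\cdot).$$
They lie in a space of dimension at most $qL$, and their supremum norms are at most $2K^2$. Lemma 3 with exponent $5$ gives rows $x_1,\dots,x_{q'}$ and a set $X''$ of at least $\#X'/K^3$ rows such that
$$\Big\|v_x-\sum_ic_{xi}v_{x_i}\Big\|_\infty\le K^{-5},\qquad c_x\in\mathbb Z^{q'},\quad\|c_x\|_1\le K^2\qquad(x\in X'').\tag{3}$$

A *seed* consists of rows $x_i$ and $x_{ij}$, and positive integers $k_j\le N$, for $i\le q'$ and $0<j<L$. There are polynomially many seeds. The *correct* seed has the rows $x_i$ above, $x_{ij}=\pi_jx_i$, and $k_j=\#P_j$.

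For any seed, put $w_{ij}=\Theta(x_i,\cdot)-\Theta(x_{ij},\cdot)$. Divide $\mathbb T$ into $K^5$ equal arcs. For $1\le j\le L$, let $\widehat Q_j$ classify the columns $y\in C$ by the arcs containing the values $w_{ik}(y)$, for all $i$ and all $j\le k<L$. Let $\widehat Q_0$ consist of singletons. These partitions are nested, and $\widehat Q_L=\{C\}$.

Suppose the seed is correct. On a class of $Q_j$, the values of each $w_{ik}$ with $k\ge j$ are within $K^{-5}$ of one another modulo one. They meet at most three arcs. Therefore
$$\#\widehat Q_j\le3^{q'L}\,\#Q_j.\tag{4}$$

### 4.3. Task III: A column tree to a row tree

For any seed, define pseudometrics on $X'$ by
$$\rho_j(x,x')=\max_{J\in\widehat Q_j}\ \max_{y,y'\in J}|\Theta(x,y)-\Theta(x,y')-\Theta(x',y)+\Theta(x',y')|_{\mathbb T}.$$
They satisfy $\rho_j\le\rho_{j+1}$. Put $\eta=4K^{-3}$. Call $x\in X'$ *heavy* if, for each $0<j<L$, its closed $\rho_j$-ball of radius $\eta$ contains at least $\#X'/(2LK^3k_j)$ rows of $X'$.

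For the correct seed, (3) gives
$$\rho_j(x,\pi_jx)\le K^2K^{-5}+2K^{-5}\le\eta/2\qquad(x\in X'').$$
Thus the rows of $X''$ in one class of $P_j$ are within $\eta$ of one another. The classes that contain fewer than $\#X'/(2LK^3k_j)$ rows of $X''$ contain at most $\#X'/(2LK^3)$ of them in total. Summing over $j$, we find that at least $\#X'/(2K^3)$ rows are heavy.

For any seed we now partition the heavy rows. At level $0<j<L$, choose a maximal set of heavy rows at mutual $\rho_j$-distances greater than $2\eta$, and call them centers. Their balls of radius $\eta$ are disjoint, so there are at most $2LK^3k_j$ centers.

Start from the singletons $\widehat P_L$. To form $\widehat P_j$, assign each class of $\widehat P_{j+1}$ to a center within $\rho_j$-distance $2\eta$ of one of its members, and merge the classes assigned to the same center. Let $\widehat P_0$ have one class.

If $D_j$ is the largest $\rho_j$-diameter of a class of $\widehat P_j$, then $D_L=0$ and $D_j\le4\eta+2D_{j+1}$ for $j>0$. Also $D_0=0$, because $\widehat Q_0$ consists of singletons. Hence every $D_j$ is at most $2^{L+2}\eta\le1/K$.

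Every seed with a heavy row thus gives a $K^{-1}$-coherent chain on its heavy rows and $C$. Among the seeds with at least $\#X'/(2K^3)$ heavy rows, we choose one whose chain is smallest. By (4) and the bound on the number of centers, its size is $O(K^3\Lambda)$. We remove its heavy rows from $X'$ and repeat Tasks II and III. There are $O(K^3\log N)$ repetitions for each $C$.

### 4.4. The transform

We have partitioned the matrix into submatrices with coherent chains, of total size
$$O(TK^3\log N)\cdot O(K^3\log N)\cdot O(K^3\Lambda)=O(T\Lambda K^9\log^2N).$$
Choose a constant $p$ with $K^{-p}\le\delta$, and apply Lemmas 2 and 1 to $e(\Theta)$ on each submatrix. The combined transform has size at most $T\Lambda N^\varepsilon$.

The submatrices are disjoint, so their squared errors add. Including the error in (2), the total error is at most
$$(L+1)\delta N+4\pi K^2\delta N\le N^{2-A}.$$
This proves Theorem 1. ∎

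## 5. Smooth kernels

From now on $X$ and $Y$ are finite families of points in $\mathbb R^d$, with repetitions allowed. Let $\mathcal N_X(\rho)$ be the least number of balls of radius $\rho$ that cover $X$. For $X,Y\subset[0,1]^d$ and $\omega\ge1$, set
$$\Lambda(X,Y,\omega)=n+\max_{1/\omega\le\rho\le1}\mathcal N_X(\rho)\,\mathcal N_Y\!\big(1/(\omega\rho)\big).$$
Up to constants, the maximum counts the pairs of boxes on the largest level of the butterfly algorithm. We always have $\Lambda=O(n+\omega^d)$. For points on fixed compact Lipschitz surfaces of dimension $\nu$, we have $\Lambda=O(n+\omega^\nu)$.

**Theorem 2.** *Fix $d,A,\varepsilon>0$ and a sequence $(C_k)$. Let $\Phi$ be real and $b$ complex, both smooth on $[0,1]^{2d}$, with derivatives of each order $k\ge0$ bounded by $C_k$. Let $X,Y\subset[0,1]^d$ be arbitrary, let $\omega\ge1$ and $N\ge\max(n,\omega)$, and let*
$$M(x,y)=e^{i\omega\Phi(x,y)+b(x,y)}.$$
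*Given only $N$ and the entries of $M$, a deterministic algorithm computes in time $N^{O(1)}$ a transform of size at most $\Lambda(X,Y,\omega)N^\varepsilon$ and error at most $N^{-A}$.*

Every smooth nonvanishing amplitude on the cube has the form $e^b$. The theorem follows from the next lemma, with $\sigma$ small. Here and below, $0<\sigma\le1/4$ is a constant and $t$ is the power of two in $[N^\sigma,2N^\sigma)$.

**Lemma 4.** *Fix $d,A,B,\sigma,(C_k)$. Let $X,Y\subset[0,1]^d$, $n\le N$ and $1\le\Omega\le N^2$. Suppose that on each product of dyadic cubes of side $t^{-2}$ that meets $X\times Y$, the entries of $M$ are values of $e^{i\Psi+\beta}$, where $\Psi,\beta$ are smooth and real and*
$$|\Psi|\le N^3,\quad e^\beta\le N^B,\quad|\partial^\mu\Psi|\le C_k\Omega t^k,\quad|\partial^\mu\beta|\le C_kt^k\qquad(|\mu|=k\ge1).$$
*Then a transform of size at most $t^{18d}\Lambda(X,Y,\Omega)$ and error at most $N^{-A}$ can be computed deterministically from the entries in time $N^{O(1)}$.*

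*Proof.* Put $A_1=A+B+4$. The phase $\theta=\Psi/2\pi \bmod 1$ is read from the entries.

Take as cells the sets of sources in a common dyadic cube of side $t^{-2}$. On a cell, Taylor expansion of $\Psi$ in $y$ to degree $D$ has error $O(\Omega t^{-D-1})$. For a large constant $D$, the phase therefore has local rank $R=\binom{D+d}{d}$ on at most $t^{2d}$ cells, with height $N^4$ and accuracy $N^{-A_1}$.

Let $\ell\ge0$ be least with $t^\ell\ge\Omega$. It is bounded by a constant. For $1\le j\le\ell+1$, let $P_j$ and $Q_j$ come from the dyadic cubes of sides $t^{-(j+1)}$ and $t^{-(\ell+3-j)}$, respectively. Add the trivial levels $0$ and $\ell+2$. Integrating the mixed derivative of $\Psi$ shows that this chain is coherent with constant $O(\Omega t^2t^{-\ell-4})\le N^{-\sigma}$.

The first and last terms in its size are at most $t^{2d}n$. Each other term involves sides $u,u'\le1$ with $uu'\ge t^{-6}/\Omega$. For $\rho=\max(u,1/\Omega)$ we have $u\ge t^{-6}\rho$ and $u'\ge t^{-6}/(\Omega\rho)$. So the chain has size $O(t^{12d}\Lambda(X,Y,\Omega))$.

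Theorem 1, with $\kappa=\varepsilon=\sigma$, gives a transform $E$ for $e(\theta)$ of size $O(t^{14d+1}\Lambda(X,Y,\Omega))$ and error $N^{2-A_1}$.

Taylor expansion on the same cells shows that the matrix of moduli $|M|$ is within Frobenius distance $N^{-A_1}$ of a matrix of rank $O(t^{2d})$. Compute such an approximation $\sum_ku_kv_k^{\mathsf T}$ by the singular value decomposition, and return
$$\sum_k\operatorname{diag}(u_k)\,E\,\operatorname{diag}(v_k).$$
Its size is $O(t^{16d+1}\Lambda(X,Y,\Omega))$. Its error is at most $N^{-A_1}+(N^B+1)N^{2-A_1}\le N^{-A}$. ∎

The algorithm does not claim to find the original points. Because of aliasing, even distant points can produce identical columns.

## 6. Singular potentials

We next consider
$$M(x,y)=\frac{e^{i\omega\tau(x,y)+b(x,y)}}{|x-y|}\quad(x\ne y),\qquad M(x,y)=0\quad(x=y).\tag{5}$$
Here $\tau$ is real, $b$ is complex, and for $x\ne y$ in $\mathbb R^d$,
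$$|\partial^\mu\tau|\le C_k|x-y|^{1-k},\qquad|\partial^\mu b|\le C_k|x-y|^{-k}\qquad(|\mu|=k\ge0).\tag{6}$$
The Helmholtz kernel in three dimensions is the case $\tau=|x-y|$ with $b$ constant. Say that a set is *$\nu$-dimensional* if each subset of diameter at most $r$ can be covered by $O((r/\rho)^\nu)$ balls of radius $\rho$, for all $0<\rho\le r$, with a fixed constant. Every subset of $\mathbb R^d$ is $d$-dimensional in this sense.

**Theorem 3.** *Fix $d,A,B,\varepsilon,(C_k)$ and $0<\nu\le d$. Let $X\cup Y\subset[0,1]^d$ be $\nu$-dimensional, let $\omega\ge1$, and let $N\ge\max(n,\omega)$. Suppose each receiver and source either coincide or are at least $N^{-B}$ apart. Given only $N$ and the entries of a matrix satisfying (5) and (6), a deterministic algorithm computes in time $N^{O(1)}$ a transform of size at most $(n+\omega^\nu)N^\varepsilon$ and error at most $N^{-A}$.*

*Proof.* Put $\Delta(x,y)=1/|M(x,y)|$ on nonzero entries, and $\Delta=0$ elsewhere. Then $\Delta(x,y)$ is within a factor $\lambda=e^{C_0}$ of $|x-y|$. We use it to construct a Whitney-type partition.

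A node of level $j$ is a submatrix $I\times J$ with $\operatorname{diam}(I\cup J)\le C_*t^{-j}$, where $C_*=\max(\sqrt d,6\lambda^3)$. The whole matrix is the node of level zero. To process a node, put $\rho=t^{-j-1}$. While there are an unassigned $y\in J$ and an $x\in I$ with $\Delta(x,y)\le\rho$, do the following.

1. Let $J'$ consist of all unassigned $y'\in J$ with $\Delta(x,y')\le2\lambda^2\rho$, and mark them as assigned.
2. Let $I'$ consist of all $x'\in I$ with $\Delta(x',y')\le\rho$ for some $y'\in J'$.
3. Make $I'\times J'$ a node of level $j+1$, and output the block $(I\setminus I')\times J'$.

At the end, output the block formed by $I$ and the unassigned columns.

Each $I'\cup J'$ has diameter at most $6\lambda^3\rho$, as required. The selected points $y$ are more than $\lambda\rho$ apart. Hence a node has $O(t^\nu)$ children, and each of its rows belongs to $O(1)$ of them. We stop when $C_*t^{-j}<N^{-B}$, since nodes at that level contain only zero entries. This happens at bounded depth. Consequently level $j$ has $O(t^{j\nu})$ nodes, with $O(n)$ rows and columns in total. The output blocks are disjoint and contain all nonzero entries.

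In a block output at level $j$, every receiver is farther than $t^{-j-1}/\lambda$ from every source. Rescale a cube of side $C_*t^{-j}$ containing its points to the unit cube. These distances become at least $c/t$, which is much larger than $t^{-2}$. By (6), Lemma 4 applies with $\Omega=\max(1,\omega C_*t^{-j})$. For a nonempty block $I''\times J''$ it gives a transform of size
$$O\big(t^{18d}(\#I''+\#J''+(\omega t^{-j})^\nu)\big).$$
Summing over all blocks gives $O(t^{18d+\nu}(n+\omega^\nu))$. Take $\sigma$ small, and require error $N^{-A-1}$ on each of the at most $N^2$ blocks. ∎

## 7. Several phases

Real oscillatory kernels, and kernels with several arrivals, have the form
$$G(x,y)=\sum_{l=1}^Sa_l(x,y)e^{i\omega\Phi_l(x,y)}.\tag{7}$$
The individual phases can no longer be read from the entries, even modulo one. We replace Lemma 3 by an analytic argument, which needs an assumption on the sources.

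**Theorem 4.** *Fix $d,S,A,\kappa,\varepsilon>0$ and $(C_k)$. Let $a_l$ be complex and $\Phi_l$ real, all smooth on $[0,1]^{2d}$ with derivatives of each order $k\ge0$ bounded by $C_k$. Let $M$ be the restriction of (7) to $X\times Y$, where $X,Y\subset[0,1]^d$, $\omega\ge1$ and $N\ge\max(n,\omega)$. Assume one of the following:*

*(a) every point of $[0,1]^d$ is within $N^{-\kappa}/\omega$ of a source;*

*(b) the sources include $\lceil N^\kappa\rceil$ independent uniform points of $[0,1]^d$.*

*Given only $N$ and the entries of $M$, a deterministic algorithm computes in time $N^{O(1)}$ a transform of size at most $(n+\omega^d)N^\varepsilon$ and error at most $N^{-A}$. In case (b) it succeeds with probability at least $1-N^{-A}$ over the random sources.*

The receivers are arbitrary. In case (b) so are the remaining sources, and the algorithm is not told which sources are random. Amplitudes may vanish, and phases may coalesce.

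We may assume that $\omega\le2N$ is a known power of two. Indeed, we can rescale the $\Phi_l$, try every such power, and keep the smallest output that meets the error bound.

### 7.1. Propagation of smallness

For polynomials of bounded degree on the unit cube, with the supremum norm, we use the bounds $\|\nabla p\|\le C\|p\|$ and $\|pp'\|\ge c\|p\|\|p'\|$, and the equivalence of the norms on a cube and on its double. We also use the Remez inequality of Brudnyi and Ganzburg [6]: if $p$ has degree at most $D$ and $E$ is a measurable subset of the unit cube, then
$$\|p\|\le(4d/\operatorname{vol}E)^D\sup_E|p|.$$

The next lemma is in the spirit of the Turán–Nazarov inequality [16] and of Bernstein inequalities for quasipolynomials [5], and it uses their device of removing terms by differentiation. Its point is that the loss $N^{3m}$ does not depend on the degree. This lets us choose the degree after the accuracy.

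**Lemma 5.** *Fix $d,m,A_1,D,\sigma$, and put $A'=A_1+3m$. There is $c_0>0$ with the following property. Let*
$$g=\sum_{l\le m}p_le^{i\omega P_l},$$
*where $p_l$ and $P_l$ are polynomials of degree at most $D$ with coefficients $O(t)$, and the $P_l$ are real. Let $E(g)$ be the set of points within distance $h=t^{-m^2-3}/\omega$ of $\{|g|\le N^{-A'}\}$. Let $[0,1]^d\supset V_1\supset\dots\supset V_{m^2}$ be cubes, where $V_k$ has side $t^{-k}$. If $E(g)$ occupies at least a fraction $N^{-c_0}$ of each $V_k$, then $|g|\le N^{-A_1}$ on $V_{m^2}$.*

*Proof.* *Choice of scale.* The oscillation of $\omega(P_l-P_{l'})$ on $V_{k+1}$ is at most $C/t$ times its oscillation on $V_k$. For each pair $l,l'$, it therefore lies in $[t^{-1/3},t^{1/3}]$ for at most one $k$. Choose a $k$ for which no pair has oscillation in this interval, and rescale $V_k$ to the unit cube. The rescaled phases $\varphi_l$ have all derivatives of positive order $O(\omega)$.

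Call two phases equivalent if their difference has oscillation below $t^{-1/3}$. The gap makes this an equivalence relation. In each class, factor out one phase and expand the remaining exponentials to a bounded order. We obtain
$$f=\sum_rq_re^{i\varphi_r},\qquad|f-g|\le N^{-A'}\text{ on the doubled cube}.$$
Here the $q_r$ are polynomials of bounded degree and norm $O(t)$, and each $\varphi_r-\varphi_{r'}$ with $r\ne r'$ has oscillation above $t^{1/3}$.

Each such difference has a gradient of length at least $ct^{1/3}$ somewhere. Choose a direction that is not nearly orthogonal to any of these boundedly many vectors. The derivative $\partial$ in that direction satisfies $\|\partial(\varphi_r-\varphi_{r'})\|\ge ct^{1/3}$ for all $r\ne r'$.

*Removal of terms.* Given a nonzero term $qe^{i\varphi}$, put $u=q/\|q\|$. The operator $u\partial-(\partial u+iu\,\partial\varphi)$ annihilates this term. It replaces the amplitude $q'$ of another term $q'e^{i\varphi'}$ by
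$$iuq'\,\partial(\varphi'-\varphi)+u\,\partial q'-q'\,\partial u,$$
whose norm is at least $(ct^{1/3}-C)\|q'\|\ge\|q'\|$. Repeating this step gives, for each $r$, a differential operator $\mathcal L_r$ of order at most $m-1$, with coefficients $O(N^{m-1})$, such that
$$\mathcal L_rf=\widehat q_re^{i\varphi_r},\qquad\|\widehat q_r\|\ge\|q_r\|.\tag{8}$$
The polynomial $\widehat q_r$ has bounded degree.

*Small derivatives.* Divide the unit cube into cubes of side $1/(\omega t)$. Those in which $E(g)$ has density at least $N^{-c_0}/2$ have total volume at least $N^{-c_0}/2$. Rescale one of them to unit size. There the derivatives of $f$ of order $j$ are $O(t^{1-j})$. So $f$ is within $N^{-A'}$, in $C^m$ on the doubled cube, of a polynomial $W$ of bounded degree $D'$.

In these coordinates $h$ has become at most $t^{-2}$. Hence $|W|\le3N^{-A'}+Ct^{-2}\|W\|$ on $E(g)$, and the Remez inequality gives
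$$\|W\|\le CN^{c_0D'}\big(N^{-A'}+t^{-2}\|W\|\big).$$
For small $c_0$ this implies $\|W\|\le N^{1/2-A'}$. Undo the last rescaling and use $\omega t\le N^2$. On all the selected cubes, the derivatives of $f$ of order $j<m$ are at most $N^{1-A'+2j}$.

By (8), $|\widehat q_r|=O(N^{3m-2-A'})$ on a set of volume at least $N^{-c_0}/2$. For small $c_0$, a second use of the Remez inequality gives $\|q_r\|\le N^{3m-1-A'}$. Summing over $r$, we get $|g|\le N^{-A_1}$ on $V_k$, which contains $V_{m^2}$. ∎

### 7.2. Models and anchors

Put $m=2S$, $A_1=A+2$, $A'=A_1+3m$ and $\delta=N^{-A'}/4$. Choose $\sigma$ small in terms of $d,S,\kappa,\varepsilon$, and then $D$ with $\sigma(D+1)\ge A'+3$. Let $Z\subset[0,1]^d$ be a dyadic grid whose mesh is comparable to $N^{-A'-3}$.

Let $\mathcal F$ be the family of functions $\sum_{l\le S}p_l(x,y)e^{i\omega P_l(x,y)}$, where the polynomials have degree at most $D$, the $P_l$ are real, and all coefficients are bounded by $t$ and lie on a grid of mesh $N^{-A'-3}$. This family has polynomial size. Its members, and $G$, have Lipschitz constants at most $N^2$.

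By Taylor's theorem, for any two dyadic cubes of side $1/t$, some $F\in\mathcal F$ is within $\delta/4$ of $G$ on the product of their doubles, intersected with $[0,1]^{2d}$. Call it a *Taylor model*. Put
$$\mathcal G=\{F(z,\cdot):F\in\mathcal F,\ z\in Z\}.$$
Lemma 5 applies to the difference of any two members of $\mathcal G$.

We claim that, for a large constant $q$, each dyadic cube $V$ of side $t^{-k}$, $1\le k\le m^2$, has $q$ *anchors*. These are sources within distance $h$ of $V$ with the following property:

> If a difference $g$ of two members of $\mathcal G$ satisfies $|g|\le N^{-A'}$ at all the anchors, then $E(g)$ occupies at least a fraction $N^{-c_0}$ of $V$.

Draw $q$ independent uniform points of $V$. If $E(g)$ occupies a smaller fraction, it contains all of them with probability at most $N^{-c_0q}$. There are polynomially many pairs $(g,V)$. For large $q$, none of these events occurs, except with probability $N^{-A}/2$. Any sources within $h$ of the drawn points are then anchors.

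In case (a) such sources exist, because $h\ge N^{-\kappa}/\omega$ for small $\sigma$, also after rounding $\omega$ to a power of two. In case (b), each cube has volume at least $N^{-\kappa/2}$ for small $\sigma$. Except with probability $N^{-A}/2$, each cube then contains at least $q$ random sources, and we use the first $q$ as the drawn points. This proves the claim.

### 7.3. Proof of Theorem 4

A *seed* now consists of a dyadic cube $V$ of side $t^{-m^2}$ and $m^2q$ columns, each with a proposed position in $Z$. For each of the polynomially many seeds, do the following.

1. For every row $x$, choose $g_x\in\mathcal G$ that reproduces its entries in the seed columns to within $\delta$, at the proposed positions. Discard the seed if this is impossible.
2. Accept a column $y$ if some $\widehat y\in Z\cap V$ satisfies $|M(x,y)-g_x(\widehat y)|\le3N^{-A_1}$ for all $x$. Fix one such $\widehat y$.
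3. Say that $F\in\mathcal F$ *explains* a row $x$ if some $\widehat x\in Z$ satisfies $|M(x,y)-F(\widehat x,\widehat y)|\le6N^{-A_1}$ for all accepted $y$. Keep the seed if the greedy set cover algorithm explains all rows with at most $t^{d+1}$ models.

Fix $V$, and consider the seed made of the anchors of $V$ and of its ancestors of sides $t^{-k}$, $k\ge1$, with their true positions rounded to $Z$. For each row, a Taylor model supplies a valid choice $g_x^*$ in step 1, which is within $\delta$ of $G(x,\cdot)$ on $V$.

Any other valid choice $g_x$ differs from $g_x^*$ by at most $2\delta$ at the rounded anchors, and hence by at most $4\delta=N^{-A'}$ at the anchors themselves. Lemma 5 now gives
$$|g_x-G(x,\cdot)|\le2N^{-A_1}\quad\text{on }V.$$
It follows that every source in $V$ is accepted. Moreover, every accepted column, wherever its true position is, satisfies
$$|M(x,y)-G(x,\widehat y)|\le5N^{-A_1}\qquad(x\in X).$$
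The $t^d$ Taylor models associated with the ancestor of $V$ of side $1/t$ therefore explain all rows. Greedy set cover loses a factor $O(\log N)$, so this seed is kept.

Thus $t^{m^2d}$ kept seeds cover the columns. Another greedy cover uses at most $t^{m^2d+1}$ of them. Assign each column to one chosen seed, and, within each seed, each row to one model. This partitions $M$ into at most $t^{(m^2+1)d+2}$ blocks. On each block, $M$ is entrywise within $6N^{-A_1}$ of an explicit function $F(\widehat x,\widehat y)$.

Lemma 4 applies to each factor $e^{i\omega P_l(\widehat x,\widehat y)}$. Each matrix $p_l(\widehat x,\widehat y)$ has an explicit factorization of bounded rank, and is incorporated by diagonal scalings as before. The total size is
$$O\big(t^{(m^2+19)d+2}(n+\omega^d)\big).$$
The exponent of $t$ depends only on $d$ and $S$, so this is at most $(n+\omega^d)N^\varepsilon$ for small $\sigma$. The models contribute error at most $6N^{-A-1}$, and the transforms can be made to contribute at most $N^{-A-1}$. ∎

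## 8. Conclusion

The Mixed-Hölder condition, applied to the phase modulo one, leads to provable fast transforms for oscillatory matrices whose geometry is unknown. For smooth kernels with one phase and nonvanishing amplitude, losing the kernel and the points costs only a factor $N^\varepsilon$ in the size of the transform, on every point configuration. Together with Theorem 3, this gives a rigorous form of the proposal in [10] for oscillatory potentials, where the multipole method [11] and hierarchical low-rank formats [12] do not by themselves give near-linear complexity at high frequency.

The results have three limitations. First, the construction uses exhaustive search, and its polynomial exponent is far too large for practice. Second, the output uses different trees on different submatrices, and Theorem 1 needs the local rank assumption. We have not solved the problem of optimizing a single tree pair for an arbitrary matrix. Third, we do not know whether the assumption on the sources can be removed from Theorem 4.
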